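# Sharp blow up rates and thresholds for gradient flows in the training of shallow ReLU networks with a step target function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flows for artificial neural networks (ANNs) with scalar input, one hidden layer of $h$ ReLU neurons, and the squared $L^2$-risk on an interval, where the target function is the unit step at the midpoint. Gallon, Jentzen, and Lindner proved that trajectories with sufficiently small initial risk diverge, with norm $O(t^{1/2})$. We show that, for every width and every initial value, a trajectory converges, or its norm has exact order $t^{1/4}$, or its norm is asymptotic to an explicit multiple of $t^{1/3}$. In the two divergent cases the risk has exact order $t^{-1/2}$ and $t^{-1/3}$, respectively. For $h\ge3$ both rates occur on non-empty open sets of initial values. We also show that on the unit interval the largest risk threshold which forces divergence is asymptotic to $2^{-11/3}h^{-4/3}$ as $h\to\infty$.

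## 1 Introduction

Convergence results for gradient flows (GFs) in the training of ANNs usually assume that the trajectory is bounded. Gallon, Jentzen, and Lindner [6] showed that this assumption fails for shallow ReLU networks with a step target function. The critical values of the risk stay away from zero, and every trajectory which starts below them diverges [6, Theorems 2.47 and 2.48].

Their theorem leaves two quantities undetermined. The first is the speed of divergence, for which they give the upper bound $O(t^{1/2})$ [6, Proposition 2.54] and no lower bound. The second is the risk threshold, which they estimate explicitly only for the smallest widths. In this article we determine how far both can be improved. All results concern continuous time and this particular target function.

### 1.1 Blow up rates

For positive quantities we write $X\asymp Y$ if $X/Y$ eventually lies between two positive constants, and $X\sim Y$ if $X/Y\to1$. The norm $\|\cdot\|$ is Euclidean and $x_+=\max\{x,0\}$. The function $\mathcal G$ below is the generalized gradient used in [6, Section 2].

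**Theorem 1.1.** *Let $h\in\mathbb N$, $\alpha<\beta$, $m=(\alpha+\beta)/2$, and $f=\mathbf 1_{(m,\infty)}$. For $\theta=(w,b,v,c)\in\mathbb R^{3h+1}$ let $I_i=\{x\in[\alpha,\beta]:w_ix+b_i>0\}$,*

$$N(x)=c+\sum_{i=1}^h v_i(w_ix+b_i)_+,\qquad r=N-f,\qquad \mathcal L(\theta)=\int_\alpha^\beta r^2\,dx,$$

*and let $\mathcal G(\theta)$ have the components*

$$\mathcal G_{w_i}=2v_i\int_{I_i}xr,\quad \mathcal G_{b_i}=2v_i\int_{I_i}r,\quad \mathcal G_{v_i}=2\int_{I_i}(w_ix+b_i)r,\quad \mathcal G_c=2\int_\alpha^\beta r. \tag{1.1}$$

*Let $\Theta\in C([0,\infty),\mathbb R^{3h+1})$ be a GF trajectory, that is, $\Theta_t=\Theta_0-\int_0^t\mathcal G(\Theta_s)\,ds$ for all $t\ge0$, and let $c_t$ be its output bias. Then exactly one of the following holds as $t\to\infty$.*

*(I) $\Theta_t$ converges to a zero of $\mathcal G$.*

*(II) $\|\Theta_t\|\asymp t^{1/4}$ and $\mathcal L(\Theta_t)\asymp t^{-1/2}$, with constants which may depend on $\Theta$.*

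*(III) $\|\Theta_t\|\sim|c_t|\sim\frac12(\beta-\alpha)^{1/3}\,t^{1/3}$ and $\mathcal L(\Theta_t)\sim\frac1{12}(\beta-\alpha)^{2/3}\,t^{-1/3}$.*

Theorem 1.1 combines Propositions 4.2 and 4.5 below. These rest on a description of almost critical parameter vectors of large norm in Propositions 3.1 and 3.2. In particular, every divergent trajectory grows at least like $t^{1/4}$ and at most like $t^{1/3}$. The next theorem shows that for $h\ge3$ neither exponent can be improved.

**Theorem 1.2.** *In the framework of Theorem 1.1 let $\varepsilon>0$.*

*(i) If $h\ge2$, there is a non-empty open subset of $\{\mathcal L<\varepsilon\}$ such that a GF trajectory starts at each of its points and all such trajectories are of type (II).*

*(ii) If $h\ge3$, the same holds with type (III).*

*(iii) If $h\le2$, no trajectory is of type (III).*

Theorem 1.2 is proved in Subsection 4.3, using two active neurons for (i) and three for (ii). The two exponents have a simple explanation. A ramp of slope $S$ has risk $1/(12S)$, and two neurons with the same orientation realize it with parameters of size $S^{1/2}$. It is also realized by two neurons with opposite orientations and a third neuron which cancels their linear part. The breakpoint of the third neuron cannot travel across the interval without a large increase in risk, and the output bias is then forced to be of size $S$. Such a network blows up faster and learns more slowly.

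### 1.2 The optimal blow up threshold

**Theorem 1.3.** *In the framework of Theorem 1.1 let $\varepsilon_h=\inf\{\mathcal L(\theta):\theta\in\mathbb R^{3h+1},\ \mathcal G(\theta)=0\}$. For $h\ge2$ this is the largest number $\varepsilon$ such that all GF trajectories with $\mathcal L(\Theta_0)<\varepsilon$ diverge. Moreover,*

$$\lim_{h\to\infty}h^{4/3}\varepsilon_h=2^{-11/3}(\beta-\alpha).$$

Theorem 1.3 follows from Theorem 1.1, the construction in Lemma 5.1, and the lower bound in Lemma 5.2.

### 1.3 Literature overview

The closest earlier work is [6]. Petersen, Raslan, and Voigtlaender [11] related diverging weights to the non-closedness of sets of realization functions. For continuous targets, optimal shallow ReLU networks exist under mild assumptions on the input distribution [3]. Non-divergent GFs converge for piecewise polynomial data; see [5] and [6, Proposition 2.45].

For smooth definable activations, Kranz, Gallon, Dereich, and Jentzen [8] prove a dichotomy between convergence and divergence and deduce divergence for polynomial targets. Their growth bound is again $O(t^{1/2})$. Lau [10] finds growth of order $t^{1/3}$ on an open set of initial values for smooth networks with a scalar bottleneck and finitely many data points. There the output weights diverge and the limiting risk is not optimal. Velikanov and Yarotsky [13] derive power laws for discontinuous targets in the linearized regime of wide networks. We know of no earlier classification of all blow up rates for the problem of [6].

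We use several known ideas. The comparison of a function with powers of the norm along semialgebraic curves comes from Kurdyka, Mostowski, and Parusiński [9], and Grandjean [7] developed it at infinity. That theory does not identify the exponents, which is the main task here. The conserved quantities in Lemma 2.2 are standard [4]. Critical points whose residual is a sawtooth with equal teeth appear in [2] for affine targets and in [6, Subsection 2.4] for the step. Lemma 2.5 is an approximate identity of Pohozaev type.

### 1.4 Structure of the article

Section 2 derives identities which relate the residual to the gradient. Section 3 applies them to parameter vectors of large norm. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3.

## 2 Identities for the risk function and its gradient

In this section we fix the notation, recall the required facts about semialgebraic functions, and prove the two sets of identities, Lemmas 2.4 and 2.5, on which the later sections depend.

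### 2.1 Mathematical description of ANNs

**Setting 2.1.** Assume the framework of Theorem 1.1. We suppress the argument $\theta$ and write

$$L=\mathcal L(\theta),\quad \rho=\|\theta\|,\quad \delta=\|\mathcal G(\theta)\|,\quad \lambda=\int_\alpha^\beta r,\quad K=\int_\alpha^\beta Nr=L+\int_m^\beta r .$$

For $B\ge0$ let $Z_B=\{\theta: w_i^2+b_i^2\le v_i^2+B\text{ for all }i\}$.

**Lemma 2.2.** *Assume Setting 2.1.*

*(i) We have $\langle\mathcal G_v,v\rangle=2(K-c\lambda)$ and $\langle\mathcal G,\theta\rangle=4K-2c\lambda$.*

*(ii) Along every locally Lipschitz path, $L'=\langle\mathcal G,\theta'\rangle$ almost everywhere.*

*(iii) Every GF trajectory stays in some $Z_B$, satisfies $L'=-\delta^2$ almost everywhere, and satisfies $\|\Theta_t-\Theta_s\|^2\le(t-s)\mathcal L(\Theta_s)$ for $s\le t$.*

*(iv) We have $32L\max\{\sum_i|v_iw_i|,(\beta-\alpha)^{-1}\}\ge1$. In particular $L>0$, and $\rho^2L\ge1/32$ if $L$ is small.*

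*Proof of Lemma 2.2.* By (1.1), $v_i\mathcal G_{v_i}=w_i\mathcal G_{w_i}+b_i\mathcal G_{b_i}=2\int v_i(w_ix+b_i)_+r$. This gives (i) and shows that $w_i^2+b_i^2-v_i^2$ is constant along GF trajectories. A locally Lipschitz function $z$ satisfies $(z_+)'=\mathbf 1_{\{z>0\}}z'$ almost everywhere, so (ii) follows from Fubini's theorem. GF trajectories are locally Lipschitz because $\mathcal G$ is locally bounded. Thus (ii) and the Cauchy–Schwarz inequality give (iii). Item (iv) is [6, Lemma 3.4], which states this inequality for any Lipschitz function, with a Lipschitz constant in place of $\sum_i|v_iw_i|$. ∎

We also use an elementary estimate. Let $g$ be Lipschitz on an interval $J$, and suppose that $g'\ge T>0$ throughout or $g'\le-T$ throughout. Then $|g(x)|\ge T|x-x_0|$ for some $x_0\in J$. This and the Cauchy–Schwarz inequality give

$$T^2|J|^3\le12\int_Jg^2,\qquad |J|\int_J|g|\le\frac4T\int_Jg^2. \tag{2.1}$$

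### 2.2 Semialgebraic curves

The functions $\mathcal L$ and $\mathcal G$ are semialgebraic. Indeed, they are rational once we fix the signs of the $w_i,b_i$ and the order of the points $-b_i/w_i,\alpha,m,\beta$. The same applies to the integrals over subintervals considered below.

A *curve* is a semialgebraic map $(0,1)\ni s\mapsto\theta(s)$. Along a curve, limits and the symbols $O,o,\lesssim,\gtrsim,\asymp,\sim$ refer to $s\downarrow0$, and constants may depend on the curve. We use two standard facts; see [1, 12].

* **Puiseux expansion.** A semialgebraic function of $s$ has near $0$ a convergent expansion in powers of $s^{1/n}$, for some $n$, with finitely many negative powers. The expansion may be differentiated termwise.
* **Curve selection.** If a non-negative semialgebraic function has infimum zero on a semialgebraic set, then it tends to zero along some curve in that set.

Consequently every semialgebraic condition along a curve holds either for all small $s$ or for no small $s$. For semialgebraic $X$ and $Y>0$, either $|X|\gtrsim Y$ or $X=o(Y)$.

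**Lemma 2.3.** *Assume Setting 2.1, let $L_*\ge0$, and consider a curve with $0<Y:=L-L_*\to0$. If $\rho$ is bounded, then $Y=o(\delta)$. Otherwise there is $\nu>0$ such that*

$$Y\asymp\rho^{-\nu},\qquad \langle\mathcal G,\theta\rangle=-\nu Y+o(\rho\delta),\qquad \rho\delta\ge(\nu-o(1))Y .$$

*Proof of Lemma 2.3.* The expansion of $Y$ gives $sY'\asymp Y$, and Lemma 2.2 gives $sY'=\langle\mathcal G,s\theta'\rangle$. If $\rho$ is bounded, then $s\theta'\to0$, which proves the first claim. Otherwise $\rho\asymp s^{-j}$ and $Y\asymp s^{j\nu}$ with $j,\nu>0$. Then $s\theta'=-j\theta+o(\rho)$ and $sY'\sim j\nu Y$, which proves the others. ∎

### 2.3 Moments of the residual

Neuron $i$ has *type* $+$ if $w_i\ge0$ and type $-$ otherwise. Its *location* is the point $q_i\in[\alpha,\beta]$ for which, up to endpoints, $I_i=(q_i,\beta)$ for type $+$ and $I_i=(\alpha,q_i)$ for type $-$. Put $\mu_i=v_i|w_i|$.

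The *nodes* are the neurons together with two boundary nodes, one of type $-$ at $\alpha$ and one of type $+$ at $\beta$. We order them by location, with the boundary nodes first and last and other ties broken by index. Define

$$U_-(x)=\int_\alpha^x(x-y)r(y)\,dy,\qquad U_+(x)=\int_x^\beta(y-x)r(y)\,dy,\qquad \Lambda=U_--U_+ .$$

Then $U_\pm''=r$, and $\Lambda$ is affine with slope $\lambda$. The *error* of a node $i$ of type $\tau$ is $e_i=|U_\tau(q_i)|+|U_\tau'(q_i)|$. It vanishes at the boundary nodes, and for neurons (1.1) gives

$$|v_i|e_i=O(\delta). \tag{2.2}$$

In (2.2) and in Lemmas 2.4 and 2.5 the bounds hold for every $\theta$, with constants depending only on $\alpha,\beta,h$.

We will repeatedly *mark* a subset of the neurons. The boundary nodes are always marked. Two consecutive marked nodes bound a *cell* $J$, which may have length zero. We use the following notation.

* $e_J$ is the sum of the errors of the two end nodes.
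* $\sigma_J=1$ if their types are $(-,+)$, $\sigma_J=-1$ if they are $(+,-)$, and $\sigma_J=0$ otherwise. The cell is *mixed* if $\sigma_J\ne0$.
* $S_J^+$ is the sum of $\mu_i$ over the marked neurons of type $+$ up to and including the left node.
* $S_J$ is $S_J^+$ minus the sum of $\mu_i$ over the marked neurons of type $-$ from the right node onwards.

If $|J|>0$, then $S_J$ is the slope on $J$ of the sum of the marked neurons.

**Lemma 2.4.** *Assume Setting 2.1. For every marking, every cell $J$, and every $x\in[\alpha,\beta]$,*

$$\int_Jr=\sigma_J\lambda+O(e_J),\qquad \int_J(x-y)r(y)\,dy=\sigma_J\Lambda(x)+O(e_J), \tag{2.3}$$

$$\sum_{J'}\sigma_{J'}S_{J'}=0,\qquad \Big|S_J^++\sum_{J'\text{ before }J}\sigma_{J'}S_{J'}\Big|\le|S_J| . \tag{2.4}$$

*Proof of Lemma 2.4.* Let $J=[p,q]$. At a node, the pair $(U_-,U_-')$ equals $(0,0)$ for type $-$ and $(\Lambda,\lambda)$ for type $+$, up to the error of the node. Insert this into

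$$\int_Jr=U_-'(q)-U_-'(p),\qquad \int_J(q-y)r(y)\,dy=U_-(q)-U_-(p)-|J|U_-'(p).$$

This proves (2.3) for $x=q$, and hence for all $x$.

Next, number the marked nodes $0,\dots,n+1$, and let cell $j$ lie between nodes $j$ and $j+1$. Let $t_j=1$ if node $j$ has type $+$ and $t_j=0$ otherwise. Then $\sigma_j=t_{j+1}-t_j$, and summation by parts gives

$$S_j^+=\sum_{i=1}^jt_i(S_i-S_{i-1})=t_jS_j-\sum_{i<j}\sigma_iS_i .$$

This proves the inequality in (2.4). The equality follows from $S_n^+=S_n$ and $t_{n+1}=1$. ∎

### 2.4 Approximate conservation laws

At points of $(\alpha,\beta)$ which are not locations of nodes, define

$$n_+(x)=\sum_{\text{type }+,\ q_i<x}\mu_i,\qquad n_-(x)=-\sum_{\text{type }-,\ q_i>x}\mu_i .$$

Then $N'=n_++n_-$. Put

$$Q=U_-n_-+U_+n_+=U_-N'-\Lambda n_+,\qquad P=U_-'n_-+U_+'n_+=U_-'N'-\lambda n_+ . \tag{2.5}$$

**Lemma 2.5.** *Assume Setting 2.1 and let $\omega=\|w\|\delta$. Write $x_*=\alpha$ for $x<m$ and $x_*=\beta$ for $x>m$. Then*

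$$P(x)=\tfrac12\big(r(x)^2-r(x_*)^2\big)+O(\omega),\qquad Q(x)=O(L+\omega), \tag{2.6}$$

$$L=\tfrac{\beta-\alpha}2\big(r(\alpha)^2+r(\beta)^2\big)+O(\omega),\qquad 2N(m)-1=r(\alpha)^2-r(\beta)^2+O(\omega). \tag{2.7}$$

*Proof of Lemma 2.5.* Away from the nodes and $m$ we have $Q'=P$ and $P'=rN'=(r^2/2)'$. A neuron of type $\tau$ contributes the jump $\mu_iU_\tau(q_i)$ to $Q$ and the jump $\mu_iU_\tau'(q_i)$ to $P$. Both are $O(|w_i|\delta)$ by (2.2), and there are no other jumps. For the same reason the one-sided limits of $P$ and $Q$ at $\alpha$ and $\beta$ are $O(\omega)$.

Integration from the two endpoints gives the formula for $P$. It also gives $Q(x)=\int_\alpha^xP+O(\omega)$ and $\int_\alpha^\beta P=O(\omega)$. The latter is the first identity in (2.7), and the bound on $Q$ then follows. Finally, the jump of $P$ at $m$ is $O(\omega)$, while that of $r^2$ is $1-2N(m)$. This gives the second identity in (2.7). ∎

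## 3 Almost critical parameter vectors of large norm

Along a GF trajectory the derivative of $\|v\|^2+c^2$ is $-4K$. In this section we determine when $K$ can be substantially negative although the gradient is small. Proposition 3.1 excludes this at positive risk levels. Proposition 3.2 shows that at vanishing risk it requires $\rho^2L\asymp1$ or $\rho L\asymp1$.

### 3.1 Positive risk levels

**Proposition 3.1.** *Assume Setting 2.1 and consider a curve in $Z_B$ with $\rho\to\infty$, $\rho\delta\to0$, and $L\to L_*>0$. Then $K\ge-o(\rho\delta)$.*

*Proof of Proposition 3.1.* Mark the neurons with $|v_i|\to\infty$. By (2.2), every cell has $e_J=O(\delta)$, and $\int_{q_i}^\beta r=O(\delta)$ at every marked node. Lemma 2.2 gives $K=O(\rho\delta)$, so $\int_m^\beta r\to-L_*$. By the Cauchy–Schwarz inequality, no marked node tends to $m$.

Let $N_0$ be the sum of the unmarked neurons. Their parameters are bounded, so $N_0$ is uniformly bounded and uniformly Lipschitz, and $\int N_0r=O(\delta)$. Put $g=N_0-f$ and $\tilde N=N-N_0=r-g$. The function $\tilde N$ is bounded in $L^2$ and is $\rho^2$-Lipschitz. Hence $\sup|\tilde N|\lesssim\rho^{2/3}$.

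Call a cell *steep* if $|S_J|\to\infty$. On a cell which is not steep, (2.3) gives

$$\int_J\tilde Nr=-\sigma_JS_J\Lambda(m)+O(\rho^{2/3}\delta).$$

The length of a steep cell tends to zero by (2.1), so such a cell does not contain $m$. Thus $g$ is uniformly Lipschitz on it and $r'=S_J+O(1)$. With $E_J=\int_Jr^2$, we obtain from (2.1) and (2.3) that

$$|J|\int_J|r|=o(E_J),\qquad \int_J\tilde Nr=E_J-\int_Jgr=(1+o(1))E_J+O(\delta). \tag{3.1}$$

Let $E$ be the sum of $E_J$ over the steep cells. Adding all contributions gives

$$K=(1+o(1))E+o(\rho\delta)-\Lambda(m)\sum_{J\text{ not steep}}\sigma_JS_J .$$

The last sum is bounded. If no steep cell is mixed, it vanishes by (2.4). If some steep cell is mixed, then (2.3) and (3.1) give $\Lambda=O(\delta)+o(E)$ on that cell. The same bound then holds at $m$, since $|\lambda|\le\delta$. In both cases $K=(1+o(1))E+o(\rho\delta)$ with $E\ge0$. ∎

### 3.2 Vanishing risk

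**Proposition 3.2.** *Assume Setting 2.1 and consider a curve in $Z_B$ with*

$$L\to0,\qquad \rho^2L\to\infty,\qquad \rho\delta\lesssim L,\qquad -K\gtrsim L .$$

*Then $h\ge3$, $\rho L\asymp1$, $K/L\to-\frac12$, and $c\lambda/L\to-\frac12$. If in addition $\|v\|=o(\rho)$, then $|c|L\to(\beta-\alpha)/24$.*

*Proof of Proposition 3.2.* Since $\omega\lesssim L$, Lemma 2.5 and the assumptions give

$$P=\tfrac12r^2+O(L),\quad Q=O(L),\quad N(m)\to\tfrac12,\quad |\lambda|\lesssim L/\rho=o(L^{3/2}). \tag{3.2}$$

On $Z_B$ we have $|\mu_i|\lesssim|v_i|(1+|v_i|)$. Suppose that $T>0$ is semialgebraic and that we mark the neurons with $|\mu_i|\gtrsim T$. These satisfy $|v_i|\gtrsim\min\{T,\sqrt T\}$, so (2.2) yields

$$e_J\lesssim\frac{1+\sqrt T}{\rho}\cdot\frac LT . \tag{3.3}$$

Moreover, $N'=S_J+o(T)$ and $n_+=S_J^++o(T)$ inside each cell.

**Step 1: the network forms a ramp at $m$.** Use the marking with $T=1/L$. By (3.3), all cells have $e_J=o(L^2)$. Hence $U_\pm'=o(L)$ at all marked nodes. Let $J_0=[p,q]$ be a cell containing $m$, and put $\ell=q-p$ and $S=S_{J_0}$. Since $\int_m^\beta r=K-L$,

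$$\int_m^qr=K-L+o(L),\qquad \int_p^mr=L-K+o(L). \tag{3.4}$$

Both integrals eventually have modulus at least $L$. The Cauchy–Schwarz inequality gives $m-p\ge L$ and $q-m\ge L$, and then (2.1) gives $S=O(1/L)$. For $x\in J_0$ with $|x-m|\lesssim L$ we have

$$N(x)=\tfrac12+S(x-m)+o(1). \tag{3.5}$$

Let $S_0=\lim SL$. If $(m-p)/L\to\infty$, then (3.5) implies $\int_{-M}^0(\frac12+S_0\xi)^2d\xi\le1$ for every $M>0$, which is impossible. The same argument applies on the right. Hence $\ell\asymp L$, and (3.5) holds on all of $J_0$.

By (2.3), (3.5), and (3.4),

$$-S\sigma_{J_0}\Lambda(m)+o(L)=\int_{J_0}Nr=\int_{J_0}r^2+\int_m^qr\le K+o(L).$$

Here $S=O(1/L)$, and $\sigma_{J_0}\Lambda(m)=O(L^2)$ by (2.3). As $-K\gtrsim L$, the cell $J_0$ is mixed, $|S|\asymp1/L$, and $|\Lambda(m)|\asymp L^2$.

It follows that $|\Lambda|\asymp L^2$, $U_-'=O(L)$, and $U_-=O(L^2)$ on $J_0$. The bound $Q=O(L)$ and (2.5) now give $n_+=O(1/L)$ on $J_0$. Since $U_-'=o(L)$ at $p$ and $q$, both $P(p+)$ and $P(q-)$ tend to zero. By (3.2), $N(p)\to0$ and $N(q)\to1$. Thus $S\sim1/\ell$ and $m-p\sim q-m\sim\ell/2$. Integration of (3.5) gives

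$$\int_{J_0}r^2\sim\frac\ell{12},\qquad -\int_m^qr\sim\frac\ell8,\qquad |\Lambda(m)|\sim\frac{\ell^2}{24}. \tag{3.6}$$

In particular, $\sup_{[\alpha,\beta]}|\Lambda|=o(L^{3/2})$.

**Step 2: the risk outside $J_0$ is $o(L)$.** Suppose not. Then there is an interval $I$ outside $J_0$, with no node in its interior, such that $\int_Ir^2\asymp L$. Put

$$a=|I|,\qquad H=(L/a)^{1/2},\qquad T=H/a,$$

so that $L=H^2a$, $L/T=Ha^2$, and $H^3=LT$. In this step only, mark the neurons with $|\mu_i|\gtrsim T$. Let $J=[p',q']$ be the cell containing $I$.

If $T\lesssim1/L$, then the ends of $J_0$ are marked, and $f$ is constant on $J$. Otherwise $H\to\infty$ and $f=o(H)$. Let $\hat r$ be the affine function which agrees with $r$ on $I$. In both cases $r=\hat r+o(H)$ at points of $J$ within distance $O(a)$ of $I$. After rescaling $I$ to unit length and dividing by $H$, the function $\hat r$ converges to a non-zero affine function. Such a function is not square integrable on a half-line. Since $\int_Jr^2\le H^2a$, we conclude that $|J|\asymp a$.

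We have $T\lesssim\rho^2$. This is clear if some neuron is marked, and otherwise $a\asymp1$ and $T\to0$. Therefore $H=o(\rho)$, and (3.2) gives $\lambda=o(L/H)=o(Ha)$. By (3.3) there are two cases:

* $T=o(\rho^2)$, and then $e_J=o(Ha^2)$;
* $T\asymp\rho^2$, and then $e_J\lesssim Ha^2$ and $a^3=L/T^2\to0$.

In both cases $e_J=o(Ha)$, so $\int_Jr=o(Ha)$ by (2.3). The limit of the rescaled function $\hat r$ therefore has mean zero on the limit of the rescaled cell. It follows that

$$|r(p'+)|\asymp H,\qquad |N'|\asymp T\ \text{ on }J,\qquad \Big|\int_J(q'-y)r(y)\,dy\Big|\asymp Ha^2 .$$

We claim that $a\to0$ and $n_+=O(T)$ on $J$. In the second case this is immediate. In the first case, (2.3) shows that $J$ is mixed and that $|\Lambda|\asymp Ha^2=L^{1/2}a^{3/2}$ on $J$. Step 1 then forces $a\to0$. Also $U_-=O(Ha^2)$ on $J$, so $Q=O(L)$ and (2.5) give $n_+=O(T)$.

Now $U_-'(p')$ and $\lambda$ are both $o(Ha)$, so (2.5) gives $P(p'+)=o(HaT)=o(H^2)$. On the other hand $L=aH^2=o(H^2)$, so (3.2) gives $P(p'+)\asymp H^2$. This is a contradiction.

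Combining Step 2 with (3.4) and (3.6), we obtain

$$\ell\sim12L,\qquad K/L\to-\tfrac12,\qquad |\Lambda(m)|\sim6L^2. \tag{3.7}$$

**Step 3: the slope of the ramp is compensated far from $m$.** Return to the marking of Step 1, and call a cell *steep* if $|S_J|\gtrsim1/L$. By Step 2 and (2.1), every steep cell $J\ne J_0$ satisfies $|J|=o(L)$ and $|J|\int_J|r|=o(L^2)$. If it is mixed, then (2.3) gives $\Lambda=o(L^2)$ on $J$. By (2.4), there is at least one mixed steep cell other than $J_0$.

In view of (3.7), the affine function $\Lambda$ is therefore not constant. Let $z$ be its zero and put

$$D=|z-m|\sim6L^2/|\lambda| . \tag{3.8}$$

All mixed steep cells other than $J_0$ lie within distance $o(D)$ of $z$. Hence $D\le(\beta-\alpha)/2+o(1)$, and $D/L\to\infty$ by (3.2). At least one end of such a cell is a neuron, and both ends of $J_0$ are neurons. Thus $h\ge3$.

Consider an interval $I\subset[\alpha,\beta]$ without nodes, of length $\asymp D$ and at distance $\asymp D$ from $m$. It is too long to lie in a steep cell. By Step 2, uniformly on $I$,

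$$r=o\big((L/D)^{1/2}\big),\qquad N'=o\big((L/D^3)^{1/2}\big),\qquad U_-'=o\big((LD)^{1/2}\big).$$

For the last bound we integrate $r$ from $p$ or $q$, where $U_-'=o(L)$. Comparing (2.5) with (2.6) gives

$$\lambda n_+=\tfrac12r(x_*)^2+O(\omega)+o(L/D)\qquad\text{on }I. \tag{3.9}$$

Choose $I$ in the middle third of the segment between $z$ and $m$. It separates $J_0$ from all other mixed steep cells. Hence (2.4) gives $|n_+|\sim S$ on $I$, and $|\lambda n_+|\asymp L/D$. The first two terms on the right of (3.9) are $O(L)$ by (2.7). We conclude that $D\to d$ for some $d\in(0,(\beta-\alpha)/2]$, and that $|\lambda|\asymp L^2$.

**Step 4: conclusion.** Since $\delta\ge2|\lambda|$, we have $\rho\lesssim1/L$. The exponent $\nu$ of Lemma 2.3 satisfies $\nu<2$, because $\rho^2L\to\infty$. Lemmas 2.2 and 2.3 and (3.7) give

$$2c\lambda=4K+\nu L+o(L)=(\nu-2+o(1))L .$$

Thus $|c|\asymp1/L$. Consequently $\rho L\asymp1$, $\nu=1$, and $c\lambda/L\to-\frac12$. By (3.8), $|c|L\to d/12$.

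Finally assume $\|v\|=o(\rho)$. Then $\|w\|=o(\rho)$ and $\omega=o(L)$. By (3.9), $r(x_*)^2\asymp L$ at the endpoint $x_*$ on the side of $z$. If $d<(\beta-\alpha)/2$, we can also choose $I$ between $z$ and $x_*$, at distance $\asymp1$ from $z$. All mixed steep cells then lie on one side of $I$, so (2.4) gives $n_+=o(1/L)$ on $I$. Now (3.9) gives $r(x_*)^2=o(L)$, a contradiction. Hence $d=(\beta-\alpha)/2$. ∎

## 4 Blow up rates for GFs

In this section we transfer the results of Section 3 from curves to trajectories. We do so through a function $\chi_\kappa$ which measures the relative growth of the norm per relative decrease of the risk.

**Setting 4.1.** Assume Setting 2.1. Let $\Theta$ be a GF trajectory contained in $Z_B$, let $L_*=\lim_{t\to\infty}\mathcal L(\Theta_t)$, and put $Y=L-L_*$. For $\kappa\in\{\frac12,1\}$ define on $\{Y>0\}$ the semialgebraic functions

$$R_\kappa=(1+\kappa\|v\|^2+c^2)^{1/2},\qquad \chi_\kappa=-\frac{2\big(\kappa K+(1-\kappa)c\lambda\big)\,Y}{R_\kappa^2\,\delta^2},$$

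with $\chi_\kappa=0$ where $\delta=0$.

On $Z_B$ we have $R_\kappa\asymp1+\rho$. By Lemma 2.2, $2(\kappa K+(1-\kappa)c\lambda)=\kappa\langle\mathcal G_v,v\rangle+c\,\mathcal G_c$. Hence

$$|\chi_\kappa|R_\kappa\delta\le Y,\qquad (\log R_\kappa)'=\chi_\kappa\,(\log(1/Y))', \tag{4.1}$$

where the second relation holds almost everywhere along $\Theta$ while $Y>0$.

### 4.1 Convergence of GFs with positive limiting risk

**Proposition 4.2.** *Assume Setting 4.1 and $L_*>0$. Then $\Theta$ is of type (I).*

*Proof of Proposition 4.2.* If $Y$ reaches zero, the trajectory is constant from then on, and its value is a zero of $\mathcal G$. Assume therefore that $Y>0$ at all times. Consider the semialgebraic function

$$y\mapsto\sup\big(\{0\}\cup\{\chi_1(\theta):\theta\in Z_B,\ Y(\theta)=y\}\big).$$

It tends to zero as $y\downarrow0$. Otherwise curve selection gives a curve in $Z_B$ with $Y\to0$ and $\chi_1\gtrsim1$. By (4.1) and Lemma 2.3, this curve satisfies $\rho\to\infty$ and $\rho\delta\asymp Y$. The definition of $\chi_1$ then gives $-K\gtrsim\rho\delta$, contrary to Proposition 3.1.

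By Puiseux expansion there is $\gamma>0$ such that $\chi_1\le Y^\gamma$ on $Z_B$ whenever $Y>0$ is small. Thus eventually $(\log R_1)'\le-(Y^\gamma)'/\gamma$, and $\Theta$ is bounded.

The rest is the usual Łojasiewicz argument; compare [5]. By Lemma 2.3 and the same reasoning, after decreasing $\gamma$ we have $Y\le Y^\gamma\delta$ on a ball containing $\Theta$ whenever $Y>0$ is small. Hence eventually $\delta\le-(Y^\gamma)'/\gamma$, so $\Theta$ has finite length and converges.

The components $\mathcal G_{v_i}$ and $\mathcal G_c$ are continuous. The components $\mathcal G_{w_i}$ and $\mathcal G_{b_i}$ are continuous where $(w_i,b_i)\ne0$ and vanish elsewhere. Thus $\delta$ is lower semicontinuous. As $\int_0^\infty\delta^2dt<\infty$, the limit is a zero of $\mathcal G$. ∎

### 4.2 The two blow up rates

Put $k=(\beta-\alpha)/24$. For fixed $\kappa$ we write $R=R_\kappa$, $\chi=\chi_\kappa$, $\varphi=RL$, and $\psi=R^2L$.

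**Lemma 4.3.** *Assume Setting 4.1 with $L_*=0$, and let $\kappa\in\{\frac12,1\}$.*

*(i) There is $\varepsilon\in(0,1)$ such that $\chi<\frac14$ at all points of $Z_B$ with $L\le\varepsilon$, $\psi\ge1/\varepsilon$, and $\varphi\le\varepsilon$. If $h\le2$, the condition on $\varphi$ can be omitted.*

*(ii) For every $\eta>0$ there is $\varepsilon'>0$ such that $\chi\le1-\varepsilon'$ at all points of $Z_B$ with $L\le\varepsilon'$, $\psi\ge1/\varepsilon'$, and $|\varphi-k|\ge\eta$.*

*Proof of Lemma 4.3.* Consider a curve in $Z_B$ with $L\to0$, $\psi\to\infty$, and $\chi\ge\frac14$. By (4.1) and Lemma 2.3, $\rho\delta\asymp L$. Hence $-(\kappa K+(1-\kappa)c\lambda)\gtrsim L$. Lemmas 2.2 and 2.3 also give

$$\kappa K+(1-\kappa)c\lambda=(2-\kappa)K+\tfrac12(1-\kappa)\nu L+o(L).$$

Thus $-K\gtrsim L$, and Proposition 3.2 applies. It gives $h\ge3$ and $\varphi\asymp1$. Curve selection now proves (i).

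On such a curve we also have $\delta\ge2|\lambda|\sim L/|c|$, and therefore

$$\chi\sim\frac{L^2}{R^2\delta^2}\le(1+o(1))\frac{c^2}{R^2}.$$

If $\chi\ge1-o(1)$, it follows that $R\sim|c|$ and $\|v\|=o(\rho)$. Proposition 3.2 then gives $\varphi\to k$. Curve selection for $L+1/\psi+(1-\chi)_+$ on $Z_B\cap\{|\varphi-k|\ge\eta\}$ proves (ii). ∎

**Lemma 4.4.** *Assume Setting 4.1 with $L_*=0$. Along $\Theta$, either $\rho^2L\asymp1$, or $\rho L\to k$ and $|c|L\to k$. If $h\le2$, the first alternative holds.*

*Proof of Lemma 4.4.* Fix $\kappa$ and let $\varepsilon$ be as in Lemma 4.3. The function $A=\log(1/L)$ is non-decreasing along $\Theta$ and tends to infinity. By (4.1),

$$(\log\varphi)'=(\chi-1)A',\qquad (\log\psi)'=(2\chi-1)A' .$$

Suppose first that $L(t_0)<\varepsilon^3$ and $\varphi(t_0)<\varepsilon$ for some $t_0$. Put $\varphi_0=\max\{\varphi(t_0),(L(t_0)/\varepsilon)^{1/2}\}<\varepsilon$. At later times with $\varphi_0<\varphi<\varepsilon$ we have $\psi=\varphi^2/L\ge1/\varepsilon$, and hence $\varphi'\le0$ by Lemma 4.3(i). Thus $\varphi\le\varphi_0$ on $[t_0,\infty)$. The same item now gives $\psi'\le0$ whenever $\psi\ge1/\varepsilon$. Hence $\psi$ is bounded, and $\rho^2L\asymp1$ by Lemma 2.2(iv). If $h\le2$, this last argument needs no assumption on $\varphi$.

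In the remaining case $\varphi\ge\varepsilon$ eventually, so $\psi\to\infty$. Let $\eta\in(0,k)$. By Lemma 4.3(ii), at large times

$$(\log\varphi)'\le-\varepsilon'A'\qquad\text{whenever }|\varphi-k|\ge\eta .$$

If $\varphi<k-\eta$ at one of these times, then $\varphi\to0$, which is impossible. The inequality also shows that $\varphi$ falls below $k+\eta$ and never exceeds this value afterwards. Hence $\varphi\to k$.

The two cases are distinguished by the boundedness of $\rho^2L$, which does not depend on $\kappa$. In the second case, therefore, both $R_1L$ and $R_{1/2}L$ tend to $k$. This implies $\|v\|L\to0$ and $|c|L\to k$. Since $\Theta$ stays in $Z_B$, also $\rho L\to k$. ∎

**Proposition 4.5.** *Assume Setting 4.1 with $L_*=0$. Then $\Theta$ is of type (II) in the first alternative of Lemma 4.4 and of type (III) in the second.*

*Proof of Proposition 4.5.* Put $\nu=2$ in the first alternative and $\nu=1$ in the second. The trajectory eventually lies in a set $\{C^{-1}\le\rho^\nu L\le C\}$. Curve selection in this set and Lemma 2.3 show that

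$$\rho\delta\ge(\nu-o(1))L\qquad\text{as }t\to\infty. \tag{4.2}$$

Let $\nu=2$. Then $-L'=\delta^2\gtrsim L^3$, so $L\lesssim t^{-1/2}$. Lemma 2.2(iii) gives $\|\Theta_u-\Theta_t\|\lesssim t^{1/4}$ for $t\le u\le2t$. Summation over dyadic intervals yields $\rho\lesssim t^{1/4}$. Since $\rho^2L\asymp1$, these two upper bounds imply the matching lower bounds.

Let $\nu=1$. By (4.2), $(L^{-3})'=3\delta^2/L^4\ge(3-o(1))/k^2$. As $\rho\sim k/L$, we obtain $\rho^3\ge(3k-o(1))t$. For the reverse inequality, note that

$$\int_0^t\rho^4\delta^2\,du\sim k^4\int_0^t\frac{-L'}{L^4}\,du\sim\frac{k^4}{3L^3}\sim\frac{k\rho^3}3 .$$

Since $\rho'\le\delta$, the Cauchy–Schwarz inequality gives

$$\frac{\rho^3}3\le O(1)+\int_0^t\rho^2\delta\,du\le(1+o(1))\Big(\frac{tk\rho^3}3\Big)^{1/2}.$$

Hence $\rho^3\sim3kt=(\beta-\alpha)t/8$. Together with $|c|\sim\rho$ and $L\sim k/\rho$, this is (III). ∎

The three types exclude each other, so Propositions 4.2 and 4.5 prove Theorem 1.1.

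### 4.3 Open sets of initial values for both rates

**Lemma 4.6.** *Assume Setting 2.1 with $h=3$. Let $\eta=(\beta-\alpha)/8$ and $z_i(x)=w_ix+b_i$, and let $\mathcal U$ be the open set defined by*

$$z_1(m-\eta)<0<z_1(m+\eta),\qquad z_2(m+\eta)<0<z_2(m-\eta),\qquad z_3(m\pm2\eta)>0 .$$

*Then $\inf_{\mathcal U}L=0$. Moreover, there is $\varepsilon>0$ such that every $\theta\in\overline{\mathcal U}$ with $L\le\varepsilon$ lies in $\mathcal U$ and satisfies $|c|L\ge\varepsilon$.*

*Proof of Lemma 4.6.* For large $S$ put $p=m-\frac1{2S}$ and $q=m+\frac1{2S}$. The network

$$N(x)=S(q-\alpha)+S(x-p)_+-S(q-x)_+-S(x-\alpha)_+$$

has parameters in $\mathcal U$. It equals $0$ on $[\alpha,p]$, equals $1$ on $[q,\beta]$, and is affine in between. Its risk is $1/(12S)$.

For the second claim, take any sequence in $\overline{\mathcal U}$ with $L\to0$. It suffices to show that the sequence eventually lies in $\mathcal U$ and satisfies $|c|\gtrsim1/L$.

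Put $s_i=v_iw_i$. The slope of $N$ is $s_2+s_3$ on $(m-2\eta,m-\eta)$ and $s_1+s_3$ on $(m+\eta,m+2\eta)$. Both slopes tend to zero. Lemma 2.2(iv) therefore gives $|s_3|\gtrsim1/L$, and $s_1/s_3$ and $s_2/s_3$ tend to $-1$. In particular the breakpoints $y_i=-b_i/w_i$ are defined. They satisfy $|y_1-m|,|y_2-m|\le\eta$ and $|y_3-m|\ge2\eta$.

Between $y_1$ and $y_2$ the slope is $s_3$ or $s_1+s_2+s_3$, and its modulus is asymptotic to $|s_3|$. Since $N$ is bounded in $L^2$, (2.1) gives $y_1-y_2\to0$. Furthermore, $N\to0$ uniformly on $[m-2\eta,\min\{y_1,y_2\}]$ and $N\to1$ uniformly on $[\max\{y_1,y_2\},m+2\eta]$. Hence $y_1,y_2\to m$ and $|s_3||y_1-y_2|\to1$.

On the part of $[\alpha,\beta]$ beyond $y_3$ the slope is $s_1$ or $s_2$. The length of that part thus tends to zero, so $|y_3-m|\ge4\eta-o(1)$. All inequalities defining $\mathcal U$ are therefore eventually strict. Finally,

$$c=N(y_1)-v_2\,(z_2(y_1))_+-s_3(y_1-y_3).$$

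The first two terms are bounded, which gives $|c|\gtrsim1/L$. ∎

*Proof of Theorem 1.2.* Item (iii) follows from Lemma 4.4. A neuron with $w_ix+b_i<0$ on $[\alpha,\beta]$ does not move, and this condition is open. It therefore suffices to prove (i) for $h=2$ and (ii) for $h=3$.

By Lemma 2.3 and curve selection, or by [6, Theorem 2.47], the critical values of the risk are bounded away from zero. So no trajectory with sufficiently small initial risk is of type (I).

Let $h=2$ and let $\varepsilon$ be small. The set $\{L<\varepsilon\}$ is open and contains steep ramps. All trajectories starting in it are of type (II), by Theorem 1.1 and item (iii). On $\{L\le\varepsilon\}$ we have $w_1w_2\ne0$. Indeed, otherwise $N$ is convex or concave, and $f$ is not an $L^2$-limit of such functions.

Let $h=3$ and let $\varepsilon$ be small. By Lemma 4.6, the open set $\mathcal U\cap\{L<\varepsilon\}$ is non-empty, trajectories cannot leave it, and $\rho L$ is bounded below on it. This excludes type (II), for which $\rho L\to0$. Hence all trajectories starting there are of type (III).

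In both cases $\mathcal G$ is continuous near the closure of the chosen set, because no pair $(w_i,b_i)$ vanishes there. Peano's theorem gives local solutions. They remain in the set, and the estimate in Lemma 2.2(iii) allows their continuation for all times. ∎

## 5 The optimal blow up threshold

In this section we apply Lemmas 2.4 and 2.5 at critical points, where all error terms vanish. By (1.1), the substitution $x=\alpha+(\beta-\alpha)y$ induces a bijection between critical points and scales the risk by $\beta-\alpha$. We therefore assume $[\alpha,\beta]=[0,1]$.

### 5.1 Critical points with small risk

**Lemma 5.1.** *Assume Setting 2.1 with $[\alpha,\beta]=[0,1]$. Then $\limsup_{h\to\infty}h^{4/3}\varepsilon_h\le2^{-11/3}$.*

*Proof of Lemma 5.1.* Let $h$ be large and let $n\in\{h-2,h-1\}$ be even. By the intermediate value theorem there is $H\in(0,1)$ with

$$(1-H)^3(1+3H)=16n^2H^3. \tag{5.1}$$

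Then $H\sim(4n)^{-2/3}$. Define $\ell,d>0$ by

$$d=\frac{2nH\ell}{1-H},\qquad nd+\frac{(1-H)\ell}2=\frac12 .$$

Put $q=1-nd$, $p=q-\ell$, $T=2H/d$, and $S=(1-H)/\ell=nT$. Since $\ell\le1/(4n^2H)\to0$, we have $0<p<\frac12<q$. Consider

$$N(x)=c+S(p-x)_++(T-S)(x-q)_++2T\sum_{j=1}^{n-1}(-1)^j\big((-1)^j(x-q-jd)\big)_+ ,$$

where $c$ is chosen so that $N(0)=0$. This uses $n+1\le h$ neurons. We set the parameters of any remaining neuron to zero.

The slope on $[0,p]$ is $-S+nT=0$. On $[p,q]$ the function rises from $0$ to $1-H$. On the following $n$ intervals of length $d$ it alternates between $1-H$ and $1+H$. The residual has integral zero on each of these intervals. Hence $\lambda=0$, and $U_\pm'$ vanish at all breakpoints.

We have $U_-(p)=0$ and, by (5.1),

$$U_-(q)=\frac{(1-H)\ell^2}6-\frac{(1-H)^2\ell^2}8=\frac{(1-H)(1+3H)\ell^2}{24}=\frac{Hd^2}6 .$$

Over the following intervals, $U_-$ changes alternately by $-Hd^2/6$ and $Hd^2/6$. Thus $U_-(q+jd)$ is $0$ for odd $j$ and $Hd^2/6$ for even $j$. Since $n$ is even, $\Lambda=U_-(1)=Hd^2/6$. Therefore $U_+(q+jd)=0$ for even $j$.

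Every neuron thus has error zero, that is, $\int_{I_i}r=\int_{I_i}xr=0$. Together with $\lambda=0$ this gives $\mathcal G=0$. By (2.7), the risk is $H^2/2\sim2^{-11/3}h^{-4/3}$. ∎

### 5.2 Lower bounds for the risk of critical points

**Lemma 5.2.** *Assume Setting 2.1 with $[\alpha,\beta]=[0,1]$. Then $\liminf_{h\to\infty}h^{4/3}\varepsilon_h\ge2^{-11/3}$.*

*Proof of Lemma 5.2.* It suffices to consider a sequence of critical points with $h\to\infty$ and $L\to0$. Mark all neurons with $v_i\ne0$. Then $\lambda=\omega=0$, all $e_J$ vanish, and $\Lambda$ is constant. In particular (2.3) and (2.7) hold exactly, whatever the width. The function $N$ is affine on each cell, with slope $S_J$.

Since $K=0$, we have $\int_m^1r=-L\ne0$. On the other hand $\int_{q_i}^1r=0$ at every marked node. Hence $m$ lies in the interior of a cell $J_0=[p,q]$, and $\int_m^qr=-L$.

On every other cell $r$ is affine with integral zero. Thus $|r|$ takes the value $H_0=|r(0)|$ at all marked nodes to the left of $m$, and the value $H_1=|r(1)|$ at all those to the right. By (2.7), $H_0^2+H_1^2=2L$ and $N(m)\to\frac12$. Hence $N(p)\to0$ and $N(q)\to1$. With $\ell=q-p$, the computation leading to (3.6) shows that $J_0$ is mixed and

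$$S_{J_0}\sim1/\ell,\qquad L\sim\ell/8,\qquad |\Lambda|\sim\ell^2/24 .$$

For every other cell, (2.3) gives

$$|S_J||J|^3=12|\sigma_J\Lambda|,\qquad |S_J||J|=2H_j ,$$

where $j\in\{0,1\}$ is the side on which it lies and the second identity applies when $|J|>0$. In particular, mixed cells have positive length. Let $n_j$ be the number of mixed cells on side $j$. If $n_j>0$, then $H_j>0$. All cells of positive length on that side are then mixed and have the same length, which must be $(\frac12-o(1))/n_j$.

There are at most $h+1$ cells, so $n_0+n_1\le h$. By (2.4),

$$\frac{1+o(1)}\ell\le\sum_{J\ne J_0\text{ mixed}}|S_J|=(96+o(1))\,|\Lambda|\,(n_0^4+n_1^4)\le(4+o(1))\,\ell^2h^4 .$$

Hence $L\sim\ell/8\ge(2^{-11/3}-o(1))h^{-4/3}$. ∎

*Proof of Theorem 1.3.* A trajectory with $\mathcal L(\Theta_0)<\varepsilon_h$ cannot converge to a critical point, so it diverges by Theorem 1.1. For every $\varepsilon>\varepsilon_h$ there is a constant trajectory with risk below $\varepsilon$. This proves the first assertion. The limit follows from Lemmas 5.1 and 5.2. ∎
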